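# Distributed stochastic gradient descent with fixed one-bit compressive sensing: the error floor of independent matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** *The cost of gradient communication can be lowered by letting each of $K$ workers send $M$ one-bit measurements of its stochastic gradient. We determine, up to logarithmic factors, the accuracy that can be reached when the workers use independent Gaussian matrices. We assume that matrices and thresholds are fixed before training, that workers are stateless, and that their gradients are i.i.d., $s$-sparse vectors in $\mathbb R^d$ of norm at most $G$, with $M\ge s\ge C\ln^2(3KM)$. With high probability over the matrices, no server can guarantee a gradient norm below $\tilde\Omega(Gs/(M\sqrt K))$, for any thresholds and any number of rounds. The known counting bound gives only $\Omega(Gs/(MK))$. With uniformly random thresholds, a computationally unrestricted server matches our bound. The loss of $\sqrt K$ is avoidable: if $M\ge C\min\{d,s^2\ln 2d\}$, one shared structured matrix with staggered thresholds reaches $O(Gs\ln(ed/s)/(MK))$.*

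## 1 Introduction

Large models are commonly trained by many workers reporting to one parameter server, and sending the gradients often costs more than computing them. Mitra and Khisti [15] proposed to exploit gradient sparsity through one-bit compressive sensing [5]. A round of their method has three steps:

- The server broadcasts the model, and each worker computes a stochastic gradient.
- Each worker multiplies its gradient by its own matrix, known to the server in advance, and sends one bit per measurement.
- The server recovers the gradients, averages them and updates the model.

They prove an $O(1/\sqrt T)$ rate for the squared gradient norm after $T$ rounds. Their Assumption 4 requires the bias of recovery to be at most a fraction $\mu<1$ of the gradient norm. A fixed finite quantizer cannot meet this requirement for arbitrarily small gradients and all noise distributions. There is therefore an *error floor*, and we ask how low it can be.

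Earlier work does not settle this. Lower bounds for compressed optimization, such as [10, 12], concern the number of rounds. Tang et al. [18] keep the matrix fixed, but model the link as linear measurements with additive noise. Stollenwerk and Jacques [16] redraw the transform and the thresholds in every round. The closest lower bound is the cell-counting argument of Jacques et al. [11], which gives a floor of order $s/(KM)$. Like the recent bounds for approximately sparse signals [6], it treats a single vector seen through all measurements. Mao and Xu [14] prove lower bounds for approximation by linear combinations of fixed ridge functions in fixed dimension. Our server may instead apply any nonlinear function to a worker's $M$ bits.

This paper makes three contributions, for stateless workers with fixed encoders and i.i.d. bounded $s$-sparse gradients. (1) For $M\ge s\ge C\ln^2(3KM)$, we prove a floor of $\tilde\Omega(s/(M\sqrt K))$ for all incoherent matrices, which include independent Gaussian ones with high probability. (2) We give a server that attains this floor, up to logarithms, for Gaussian matrices with random thresholds. (3) For $M\ge C\min\{d,s^2\ln 2d\}$, we construct a shared matrix whose floor is $\tilde O(s/(MK))$. Gaussian matrices, which are nearly optimal for one-bit recovery of a single vector, are thus polynomially suboptimal here.

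## 2 Motivation

One worker's message locates its gradient to accuracy about $s/M$. If all workers measured the same vector, their pooled bits would locate it to accuracy about $s/(KM)$ [11]. In stochastic training they measure different samples from one distribution. By repeating a query, however, the server can learn the law of every worker's message as precisely as it likes. One might expect this to restore the pooled accuracy. We show that it does not: two gradient distributions can give every worker exactly the same message law, although their means are about $s/(M\sqrt K)$ apart.

## 3 Background

Throughout, $c$ and $C$ denote positive absolute constants and $W$ is a standard normal variable. For a signed measure $\nu$, we write $\|\nu\|$ for the total mass of $|\nu|$.

### 3.1 One-bit compressive sensing

A row $\phi$ and a threshold $\tau$ define the bit $q(x)=\mathbf 1\{\langle\phi,x\rangle>\tau\}$. By Sauer's lemma, $N$ such bits take at most $\sum_{i\le s}\binom Ni$ patterns on an $s$-dimensional subspace. This is at most $(eN/s)^s$ when $N\ge s$. On all $s$-sparse vectors, the number of patterns is at most

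$$\binom ds\sum_{i\le s}\binom Ni\le (d(N+1))^s. \tag{1}$$

Random thresholds make a bit nearly linear on average [8]. Let $\phi\sim N(0,I)$, and let $\tau$ be independent and uniform on $[-\lambda,\lambda]$. Averaging over $\tau$ and using Gaussian integration by parts gives

$$2\lambda\,\mathbb E[\phi\,q(x)]=x\;\mathbb P(|\langle\phi,x\rangle|\le\lambda). \tag{2}$$

### 3.2 Probabilistic tools

**(T1)** [7] An $r\times u$ standard Gaussian matrix with $u\le r$ has least singular value below $\sqrt r-\sqrt u-t$ with probability at most $e^{-t^2/2}$. A standard Gaussian vector in $\mathbb R^r$ has norm at least $\sqrt r+t$ with probability at most $e^{-t^2/2}$.

**(T2)** [3, 19] Suppose a class of events has at most $\Pi$ traces on any $2N$ points, and draw $N$ i.i.d. samples. If $pN\ge8$, the probability that some event of probability above $p$ contains no sample is at most $2\Pi\,2^{-pN/2}$. The probability that some empirical frequency is off by more than $t$ is at most $4\Pi e^{-Nt^2/8}$.

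**(T3)** [4] For i.i.d. samples $z_j$ and independent random signs $\varepsilon_j$, let $\mathfrak R(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}\frac1n\sum_{j\le n}\varepsilon_jF(z_j)$. The expected supremum of the difference between true and empirical means, in either direction, is at most $2\mathfrak R(\mathcal F)$. Passing to the convex hull, or to absolute values, does not increase $\mathfrak R$. For finite $\mathcal A\subset\mathbb R^n$, we have $\mathbb E\max_{a\in\mathcal A}\langle\varepsilon,a\rangle\le\max_{a\in\mathcal A}\|a\|\sqrt{2\ln|\mathcal A|}$.

## 4 Proposed approach

### 4.1 Problem formulation

Let

$$\mathcal G=\{g\in\mathbb R^d:\|g\|_0\le s,\ \|g\|\le G\},\qquad n=KM,\qquad \ell=\ln(3n).$$

We assume $M\ge s$, since recovering an individual gradient takes at least this order of measurements.

A *design* consists of rows $\phi_j\in\mathbb R^d$ and thresholds $\tau_j$ for $j\le n$, with corresponding bits $q_j$. Each worker owns $M$ of the rows, and $Q_k(g)\in\{0,1\}^M$ lists the bits of worker $k$. In round $t$ the server chooses $w_t$, and worker $k$ returns $Q_k(g_t^{(k)})$, where $g_t^{(k)}$ is its stochastic gradient at $w_t$. After $T$ rounds the server outputs $\hat w$.

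The server knows the design, and its choices may be any randomized functions of the history. The design never changes, and workers keep no memory. In particular, fresh dithering and error feedback at the workers are outside the model, as they are outside the method of [15].

### 4.2 Proposed distributed learning approaches

**Scheme A: independent matrices with joint recovery.** Draw all rows independently from $N(0,I_d)$, and all thresholds independently and uniformly from $[-2G\sqrt\ell,\,2G\sqrt\ell]$.

The server holds $w$ fixed for $N=\lfloor\sqrt T\rfloor$ rounds. Let $\bar y_j$ be the average of bit $j$ over these rounds. Among all $x_1,\dots,x_N\in\mathcal G$ such that $Q_1(x_i)$ equals the $i$-th message of worker 1, the server minimizes

$$\Psi(x_1,\dots,x_N)=\frac1n\sum_{j=1}^n\Big|\frac1N\sum_{i=1}^Nq_j(x_i)-\bar y_j\Big|. \tag{3}$$

It then replaces $w$ by $w-\bar x/L$, where $\bar x$ is the average of the $x_i$ and $L$ is the smoothness constant. After $N$ such steps it outputs one of the $N$ query points, chosen uniformly. We make no claim that (3) can be minimized efficiently.

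**Scheme B: a shared matrix with staggered thresholds.** All workers use the same matrix, which has two parts.

The *support part* has at most $M/2$ rows with threshold zero. Its bits determine the support of every $s$-sparse vector.

The *value part* uses $m_1=O(s\ln(ed/s))$ vectors $\psi_i$ such that every $s$-sparse unit vector $u$ satisfies

$$\#\{i:|\langle\psi_i,u\rangle|\le2\}\ge\tfrac34m_1,\qquad \#\{i:|\langle\psi_i,u\rangle|>\tfrac14\}\ge\tfrac34m_1. \tag{4}$$

Put $H=\lfloor M/(4m_1)\rfloor$. Worker $k$ compares $\pm\langle\psi_i,g\rangle$ with $2G$. It also compares $\langle\psi_i,g\rangle$ with the thresholds

$$\tau_{k,a}=-2G+\frac{4G}{H}\Big(a+\frac kK\Big),\qquad a=0,\dots,H-1.$$

Its message reveals $S=\operatorname{supp}g$ and $I=\{i:|\langle\psi_i,g\rangle|\le2G\}$. The server sets

$$\hat z_{k,i}=-2G+\frac{4G}{H}\,\#\{a:\langle\psi_i,g\rangle>\tau_{k,a}\}.$$

It lets $\tilde g_k(g)$ be the least-squares solution, supported on $S$, of the equations $\langle\psi_i,x\rangle=\hat z_{k,i}$ for $i\in I$. As in [15], it updates

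$$w_{t+1}=w_t-\frac\gamma K\sum_{k=1}^K\tilde g_k(g_t^{(k)}).$$

It outputs a uniformly chosen query point.

*Note:* Scheme B combines three known devices: support recovery by robust union-free families [1], rejection of saturated measurements [13], and a deterministic form of correlated quantization [17].

### 4.3 Lower bound analysis

**Assumption 1** *The initial point satisfies $f(w_0)-\inf f\le\Delta$.*

**Assumption 2** *The gradient $\nabla f$ is $L$-Lipschitz.*

**Assumption 3** *Given the past, the vectors $g_t^{(k)}$ are independent samples from a distribution on $\mathcal G$ that depends only on $w_t$ and has mean $\nabla f(w_t)$.*

The *floor* of a design is the infimum of all $\epsilon$ with the following property. For every $L,\Delta>0$, some server with some finite $T$ guarantees $\mathbb E\|\nabla f(\hat w)\|\le\epsilon$ on all problems satisfying Assumptions 1–3.

Put $r=s-1$ and $D=\lfloor s/(200\ell)\rfloor$. Write the first $s$ coordinates of $\phi_j$ as $(c_j,\sqrt r\,a_j)$, with $c_j\in\mathbb R$ and $a_j\in\mathbb R^r$. We call the rows *incoherent* if

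$$|c_j|\le3\sqrt\ell\ \text{ and }\ \|a_j\|\le2\ \text{ for all }j,\qquad (\langle a_i,a_j\rangle)_{i,j\in S}\succeq\tfrac14I\ \text{ whenever }|S|\le3D. \tag{5}$$

**Theorem 1** *Let $M\ge s\ge C\ell^2$. Every design with incoherent rows and arbitrary thresholds has floor at least*

$$\frac{c\,G\,s}{M\sqrt K\,\ell^4}.$$

*Independent standard Gaussian rows are incoherent with probability at least $1-1/n$.*

We use three lemmas. Call a signed measure $\nu$ on $\mathcal G$ *invisible* if its image under every $Q_k$ is zero.

**Lemma 1** *If $\nu\ne0$ is invisible, the floor is at least $\|\int g\,d\nu\|/(4\|\nu\|)$.*

**Proof.** Normalize $\|\nu\|=1$, and write $\int g\,d\nu=2\epsilon v$ with $\|v\|=1$. Let $|\nu|^\vee$ be the image of $|\nu|$ under $g\mapsto-g$. For $|t|\le1$,

$$P_t=\tfrac12\big(|\nu|+|\nu|^\vee+t\nu\big)$$

is a probability measure on $\mathcal G$ with mean $t\epsilon v$. The law of each $Q_k$ under $P_t$ does not depend on $t$.

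Let $\rho(0)=0$, and let $\rho'(u)$ be $Lu$ clipped to $[-\epsilon,\epsilon]$. Define

$$f_\pm(w)=\rho(\langle v,w-w_0\rangle\pm\epsilon/L).$$

These functions are convex and $L$-smooth, with initial gap $\epsilon^2/(2L)$. At each $w$, draw the gradients from the $P_t$ with the correct mean. Then $\hat w$ has the same law for $f_+$ and $f_-$. Since $\|\nabla f_+(w)\|+\|\nabla f_-(w)\|\ge\epsilon$ for every $w$, one of the two expected gradient norms is at least $\epsilon/2$. ■

Lemma 1 also turns the argument of [11] into a floor for every design. The ball of radius $G$ in $\mathbb R^s$ is cut into at most $(en/s)^s$ cells. By volume, some cell contains points $x,x'$ at distance at least $Gs/(2en)$. The difference of the point masses at $x$ and $x'$ is invisible, so

$$\text{every design has floor at least }\ \frac{Gs}{16eKM}. \tag{6}$$

The next lemma makes a nearly invisible measure exactly invisible.

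**Lemma 2** *Let $\mathcal B$ be an open ball in $\mathbb R^s$. Suppose the rows, restricted to $\mathbb R^s$, are pairwise linearly independent. Let $\nu_0$ be a signed measure on $\mathcal B$ such that $|\nu_0|$ gives no mass to any hyperplane $\langle\phi_j,x\rangle=\tau_j$. Let $\pi_k$ be its image under $Q_k$. Then there is a signed measure $\nu_1$ on $\mathcal B$ such that $\nu_0-\nu_1$ is invisible and $\|\nu_1\|\le3M\sum_k\|\pi_k\|$.*

**Proof.** Fix $x_0\in\mathcal B$ on none of the hyperplanes. If $\pi_k(y)\ne0$, the cell $\mathcal B\cap Q_k^{-1}(y)$ has nonempty interior. Choose $x$ in this cell and on no hyperplane, such that the segment from $x_0$ to $x$ meets no intersection of two hyperplanes. Almost every point of the cell qualifies.

The segment crosses at most $M$ hyperplanes of worker $k$. At each crossing, place mass $-1$ just before it and $+1$ just after it, so close together that no other hyperplane separates them. The sum $\sigma_{k,y}$ of these masses has norm at most $2M$. Its image under $Q_k$ telescopes to the point mass at $y$ minus the point mass at $Q_k(x_0)$. Its image under every other encoder is zero.

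Let $\nu_1$ be $\sum_{k,y}\pi_k(y)\sigma_{k,y}$ plus a mass $\nu_0(\mathcal B)$ at $x_0$. Its image under $Q_k$ is $\pi_k$. The norm bound follows from $|\nu_0(\mathcal B)|\le\|\pi_1\|$. ■

The third lemma gives a reweighting that imitates a shift of one threshold and almost vanishes after Gaussian smoothing. For bounded $F:\mathbb R\to\mathbb R$, define

$$[F]=\sup_t|\mathbb E F(t+W/2)|.$$

Let $\chi_1=\mathbf 1_{(0,\infty)}$ and $\chi_0=1-\chi_1$.

**Lemma 3** *Let $R\ge100$ be an integer, $0<\theta\le1/2$ and $|\alpha|\le\theta/(3R^2)$. There is a function $h$ with $|h|\le\theta$ and $[h]\le e^{-R}$ such that*

$$\omega_y(u)=(1+h(u))\chi_y(u)-\chi_y(u+\alpha)$$

*satisfies $[\omega_y]\le e^{-R}$ for $y=0,1$.*

**Proof.** The shifted Legendre polynomials $p_i(u)=\sum_{a\le i}\binom ia\binom{i+a}a(-u)^a$ are orthogonal on $[0,1]$. They satisfy $|p_i|\le1$ there, and $\int_0^1p_i^2=1/(2i+1)$. Since $\binom ia\binom{i+a}a\le(i(i+1))^a/a!^2$, we also have $|p_i(u)|\le3$ for $i<R$ and $|u|\le R^{-2}$.

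Set $h=0$ outside $[-1,1]$. With oriented integrals, set

$$h(u)=\begin{cases}\ \ \ \sum_{i<R}(2i+1)\,p_i(u)\int_{-\alpha}^0p_i(v)\,dv,&0<u\le1,\\[2pt] -\sum_{i<R}(2i+1)\,p_i(-u)\int_{-\alpha}^0p_i(-v)\,dv,&-1\le u\le0.\end{cases}$$

Then $|h|\le3R^2|\alpha|\le\theta$. For every polynomial $p$ of degree below $R$,

$$\int_0^1hp=\int_{-\alpha}^0p=-\int_{-1}^0hp.$$

Hence $h$, $\omega_0$ and $\omega_1$ are orthogonal to all such polynomials. They are supported in $[-1,1]$ and bounded by 2.

Let $\varphi$ be the density of $W/2$. Fourier inversion gives $\|\varphi^{(R)}\|_\infty\le2^R\,\mathbb E|W|^R\le2^R\sqrt{R!}$. Expanding $\varphi(u-t)$ in $u$ by Taylor's theorem bounds each of the three seminorms by $4\cdot2^R/\sqrt{R!}\le e^{-R}$. ■

**Proof of Theorem 1.** We first check (5) for Gaussian rows. By (T1) with $t=\sqrt r/4$, the Gram condition fails with probability at most $n^{3D}e^{-r/32}\le e^{-s/100}$. The other conditions fail with probability at most $ne^{-r/2}+2ne^{-9\ell/2}$. The total is at most $1/n$.

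Now fix incoherent rows and any thresholds. Rescale so that $G=1$, and work in the first $s$ coordinates. Set

$$m=\Big\lfloor\frac D{20}\Big\rfloor,\quad \eta=\frac m{1200M\sqrt\ell},\quad \theta=\frac1{2\sqrt K},\quad R=\lceil100\ell\rceil,\quad \zeta=e^{-R},\quad \delta=\frac{\eta\theta}{9R^2\sqrt\ell}.$$

For large $C$ we have $D\ge100\ell$, and $\ell$ is large because $n\ge s$. Moreover,

$$\delta\ge\frac{cs}{M\sqrt K\,\ell^4}. \tag{7}$$

We will compare two Gaussian clouds of radius about $\eta$, one with first coordinate $0$ and one with first coordinate $\delta$. The first cloud is reweighted so that each worker's message has almost the same law under both.

*Step 1: choosing the centre.* For $\xi\in\mathbb R^r$, let $t_j=(\tau_j-\langle a_j,\xi\rangle/4)/\eta$. Call row $j$ *near* if $|t_j|\le20\sqrt\ell$, and *far* otherwise.

Draw $\xi\sim N(0,I_r)$. By (5), any $m$ of the variables $\langle a_j,\xi\rangle$ have joint density at most 1. So a given worker has at least $m$ near rows with probability at most

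$$\binom Mm(160\eta\sqrt\ell)^m\le e^{-m}.$$

Since $Ke^{-m}<1/2$ and $\mathbb P(\|\xi\|>2\sqrt r)\le1/4$, we can fix $\xi$ such that $\|\xi\|\le2\sqrt r$ and every worker has fewer than $m$ near rows. Let $J_k$ be the set of near rows of worker $k$, and let $J=\bigcup_kJ_k$.

For $X\sim N(0,I_r)$, define

$$g^0=\Big(0,\frac{\xi/4+\eta X}{\sqrt r}\Big),\qquad g^1=\Big(\delta,\frac{\xi/4+\eta X}{\sqrt r}\Big),\qquad Z_j=\langle a_j,X\rangle-t_j,\qquad\alpha_j=\frac{\delta c_j}\eta.$$

Then $q_j(g^0)=\chi_1(Z_j)$ and $q_j(g^1)=\chi_1(Z_j+\alpha_j)$, and $|\alpha_j|\le\theta/(3R^2)$.

*Step 2: decoupling.* On any set of at most $3D$ indices, (5) lets us write, in distribution,

$$Z_j=Y_j+W_j/2, \tag{8}$$

where the $W_j$ are i.i.d. standard normal and independent of the Gaussian vector $Y$. Let $V$ and $S$ be disjoint with $|V\cup S|\le3D$, and let $F$ be a bounded function of $(Z_j)_{j\in V}$. Conditioning on $Y$ and $(W_j)_{j\in V}$ gives, for bounded functions $F_j$,

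$$\Big|\mathbb E\Big[F\prod_{j\in S}F_j(Z_j)\Big]\Big|\le\mathbb E|F|\,\prod_{j\in S}[F_j]. \tag{9}$$

*Step 3: the weight.* For $j\in J$, let $h_j$ be given by Lemma 3 with $\alpha=\alpha_j$. The natural weight is the Riesz product $\prod_{j\in J}(1+h_j(Z_j))$, as in Halász's method in discrepancy theory [9]. It may have too many factors for (9). We therefore truncate its square root and square the result, which keeps the weight nonnegative as in Selberg's sieve.

Put $b_j=\sqrt{1+h_j}-1$. Then $2b_j+b_j^2=h_j$, and so

$$|b_j|\le\theta,\qquad[b_j^2]\le\theta^2,\qquad[b_j]\le(\zeta+\theta^2)/2\le\theta^2. \tag{10}$$

Write $b_S=\prod_{j\in S}b_j(Z_j)$, and define $h_S$ likewise. Our weight is $A^2$, where

$$A=\sum_{S\subseteq J,\ |S|\le D}b_S.$$

Let $V$ be any set of at most $m$ rows, and put $\Pi_V=\prod_{j\in V\cap J}(1+h_j(Z_j))$. We claim that every function $F$ of $(Z_j)_{j\in V}$ with $|F|\le1$ satisfies

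$$\big|\mathbb E[A^2F]-\mathbb E[\Pi_VF]\big|\le e^{-D/2}+4n\zeta\le2e^{-50\ell}. \tag{11}$$

To prove this, observe that $\sum_{S\cup S'=U}b_Sb_{S'}=h_U$ for each $U\subseteq J$. Therefore

$$A_V:=\sum_{\substack{S,S'\subseteq J\\|(S\cup S')\setminus V|\le D}}b_Sb_{S'}\;=\;\Pi_V\sum_{\substack{U\subseteq J\setminus V\\|U|\le D}}h_U.$$

Both $A^2$ and $A_V$ contain every term $b_Sb_{S'}$ with $|S\cup S'|\le D$. In each term of their difference, $U=S\cup S'$ thus satisfies $|U|>D$, and also $|U\cup V|\le3D$. By (9) and (10), such a term obeys

$$|\mathbb E[Fb_Sb_{S'}]|\le\theta^{|U\cap V|}\,\theta^{2|U\setminus V|}.$$

Each $U$ arises from $3^{|U|}$ pairs, and $1\le e^{|U|-D}$. Summing over $U$ gives

$$|\mathbb E[(A^2-A_V)F]|\le e^{-D}(1+3e\theta)^m(1+3e\theta^2)^{Km}\le e^{-D+7m}\le e^{-D/2}.$$

Next, $\Pi_V\ge0$, and (9) gives $\mathbb E\Pi_V\le(1+\zeta)^m\le2$. Applying (9) to each nonempty $U\subseteq J\setminus V$ with $|U|\le D$ yields

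$$|\mathbb E[(A_V-\Pi_V)F]|\le2\big((1+\zeta)^n-1\big)\le4n\zeta.$$

This proves (11).

*Step 4: matching the near bits.* Consider the following two measures on $y\in\{0,1\}^{J_k}$:

$$\mathbb E\prod_{j\in J_k}(1+h_j(Z_j))\chi_{y_j}(Z_j)\qquad\text{and}\qquad\mathbb E\prod_{j\in J_k}\chi_{y_j}(Z_j+\alpha_j).$$

Conditionally on $Y$ in (8), both are product measures. The factors of the second are probability measures. By Lemma 3, corresponding factors differ in norm by at most $2\zeta$. The two measures therefore differ in norm by at most $(1+2\zeta)^m-1\le4m\zeta$.

Combine this with (11) for $V=J_k$. Every function $F$ of the near bits of worker $k$ with $|F|\le1$ satisfies

$$\big|\mathbb E[F(g^1)]-\mathbb E[A^2F(g^0)]\big|\le3e^{-50\ell}. \tag{12}$$

*Step 5: far bits and large vectors.* For a far row $j$, let $\mathcal E_j=\{|\langle a_j,X\rangle|\ge19\sqrt\ell\}$. Outside this event, $q_j(g^0)=q_j(g^1)=\mathbf 1\{t_j<0\}$. Since $\|a_j\|\le2$, we have $\mathbb P(\mathcal E_j)\le2e^{-45\ell}$. By (11) with $V=\{j\}$, we get $\mathbb E[A^2\mathbf 1_{\mathcal E_j}]\le3e^{-45\ell}$.

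Let $\mathcal E_0=\{\|X\|\ge3\sqrt r\}$. Outside it, both $g^0$ and $g^1$ have norm at most $\delta+\frac12+3\eta<1$. By (T1), $\mathbb P(\mathcal E_0)\le e^{-2r}$, and we always have $A^2\le(n+1)^{2D}\le e^{s/100}$. The union $\mathcal E$ of all these events therefore satisfies

$$\mathbb E[(1+A^2)\mathbf 1_{\mathcal E}]\le2e^{-44\ell}. \tag{13}$$

*Step 6: the invisible measure.* Define $\nu_0$ on the open unit ball by

$$\int F\,d\nu_0=\mathbb E\big[\mathbf 1_{\mathcal E_0^c}\big(F(g^1)-A^2F(g^0)\big)\big].$$

Let $F$ be a function of $Q_k$ with $|F|\le1$. Freeze its far bits at $\mathbf 1\{t_j<0\}$, and drop the indicator of $\mathcal E_0^c$. By (13), this changes the integral by at most $4e^{-44\ell}$. Then (12) applies, and we obtain $\|\pi_k\|\le e^{-40\ell}$.

By (5), the vectors $a_j$ are pairwise linearly independent. In particular they are nonzero, so $|\nu_0|$ gives no mass to any hyperplane of the design. Lemma 2 yields an invisible measure $\nu=\nu_0-\nu_1$ with $\|\nu_1\|\le e^{-39\ell}\le\delta/4$.

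The first coordinate of $\int g\,d\nu_0$ is $\delta\,\mathbb P(\mathcal E_0^c)\ge3\delta/4$. Hence $\|\int g\,d\nu\|\ge\delta/2$. Finally, (11) with $V=\emptyset$ gives $\|\nu\|\le3$. By Lemma 1 the floor is at least $\delta/24$, and (7) finishes the proof. ■

*Note:* The hard problems satisfy Assumptions 1–3 of [15]. Their coordinate variance bounds sum to at most $2G^2$, because $P_t\le2P_0$. Any function of one round's messages has the same mean at the gradients $\epsilon v$ and $-\epsilon v$, so at one of them its bias is at least the gradient norm. Thus Assumption 4 of [15] fails at the scale of Theorem 1, for every recovery algorithm.

The theorem also holds if the server may assign any of the $K$ encoders to any worker in any round. Under its hypotheses, accuracy $\epsilon$ therefore requires a pool of $\tilde\Omega((Gs/(M\epsilon))^2)$ different Gaussian encoders.

### 4.4 Convergence analysis

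We first show that Theorem 1 is tight up to logarithmic factors. Let $\Lambda=s\ln(3KMd)$.

**Theorem 2** *With probability at least $0.9$ over the design, Scheme A satisfies the following for all $T$ and all problems obeying Assumptions 1–3:*

$$\mathbb E\|\nabla f(\hat w)\|^2\le C\,\frac{L\Delta+G^2\ell^2}{\sqrt T}+C\Big(\frac{G\ell\Lambda}{M\sqrt K}\Big)^2.$$

**Proof.** We bound the error of $\bar x$ in units where $G=1$. For $x,x'\in\mathcal G$, regard $u_{x,x'}=q(x)-q(x')$ as a function of a random row and threshold. Write $\mathsf E$ for the mean over a fresh row and threshold, and $\mathsf E_n$ for the average over the design. By (1), these functions have at most $e^{2\Lambda}$ traces on any $2n$ points.

Put $p=20\Lambda/M$ and $\mathcal U=\{u_{x,x'}:\mathsf E|u_{x,x'}|\le p\}$. Apply (T2) to the rows of worker 1. With probability at least $0.99$,

$$Q_1(x)=Q_1(x')\ \text{ implies }\ u_{x,x'}\in\mathcal U. \tag{14}$$

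Let $\mathfrak R=\mathfrak R(\mathcal U)$. Since $u^2=|u|$ on $\mathcal U$, (T3) gives $\mathbb E\sup_{u\in\mathcal U}\mathsf E_nu^2\le p+2\mathfrak R$. The last part of (T3) and Jensen's inequality then give $\mathfrak R^2\le4\Lambda(p+2\mathfrak R)/n$. Hence

$$\mathfrak R\le\frac{8\Lambda}n+2\sqrt{\frac{\Lambda p}n}\le\frac{17\Lambda}{M\sqrt K}.$$

The supremum of $\mathsf E|F|-\mathsf E_n|F|$ over $F\in\operatorname{conv}\mathcal U$ is nonnegative, since $0\in\mathcal U$. By (T3), its mean is at most $2\mathfrak R$. Markov's inequality shows that, with probability at least $0.95$,

$$\mathsf E|F|\le\mathsf E_n|F|+\frac{C\Lambda}{M\sqrt K}\qquad\text{for all }F\in\operatorname{conv}\mathcal U. \tag{15}$$

Fix a design satisfying (14) and (15). Let $g_1,\dots,g_N$ be the samples of worker 1 at the current point $w$, and let $\bar g$ be their average. They are feasible in (3). At these samples, each difference in (3) is either zero or a difference of two independent Bernoulli averages with equal means. Thus $\mathbb E\Psi(g_1,\dots,g_N)^2\le1/(2N)$.

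Let $F=\frac1N\sum_iu_{x_i,g_i}$. It lies in $\operatorname{conv}\mathcal U$ by (14). Minimality in (3) gives $\mathsf E_n|F|\le2\Psi(g_1,\dots,g_N)$.

Put $\lambda=2\sqrt\ell$. Identity (2) gives $\|\bar x-\bar g-2\lambda\mathsf E[\phi F]\|\le4e^{-2\ell}$. For a unit vector $v$, splitting at $|\langle v,\phi\rangle|=\lambda$ gives $|\mathsf E[\langle v,\phi\rangle F]|\le\lambda\mathsf E|F|+e^{-2\ell}$. Therefore

$$\|\bar x-\bar g\|\le8\ell\,\mathsf E|F|+C/n.$$

We combine this with (15) and $\mathbb E\|\bar g-\nabla f(w)\|^2\le1/N$, and restore $G$:

$$\mathbb E\|\bar x-\nabla f(w)\|^2\le CG^2\ell^2\Big(\frac1N+\frac{\Lambda^2}{M^2K}\Big).$$

By Assumption 2,

$$f(w-\bar x/L)\le f(w)-\frac{\|\nabla f(w)\|^2}{2L}+\frac{\|\bar x-\nabla f(w)\|^2}{2L}.$$

Taking expectations and summing over the $N$ steps proves the theorem. ■

We now show that a different design removes the factor $\sqrt K$.

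**Theorem 3** *Let $M\ge C\min\{d,s^2\ln2d\}$. Then the design of Scheme B exists. Under Assumptions 1–3, with $\gamma=\min\{1/L,\sqrt{\Delta K/(2LG^2T)}\}$,*

$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{2L\Delta}T+6G\sqrt{\frac{L\Delta}{KT}}+C\Big(\frac{Gs\ln(ed/s)}{KM}\Big)^2.$$

**Proof.** The rows $\pm\phi$ with threshold zero test whether $\langle\phi,g\rangle=0$. Testing every coordinate in this way gives a support part with $2d$ rows.

Alternatively, following [1], draw $m_0=O(s^2\ln2d)$ rows with independent Bernoulli$(1/(4s))$ entries. Fix $i$ and a set $S'\not\ni i$ with $|S'|\le s$. A row contains $i$ and avoids $S'$ with probability at least $3/(16s)$. It contains $i$ and meets $S'$ with probability at most $1/(16s)$. By Chernoff's bound, rows of the first kind are more numerous, except with probability $2e^{-cm_0/s}$. There are at most $d(d+1)^s$ pairs $(i,S')$, so some matrix works for all of them. Taking $S'=\operatorname{supp}g\setminus\{i\}$ shows that $g_i\ne0$ exactly when most rows containing $i$ give a nonzero measurement.

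For the value part, draw Gaussian vectors $\psi_i$. The two events in (4) have probabilities above $0.95$ and $0.80$. Each class of events has at most $(ed/s)^s(4em_1/s)^s$ traces on $2m_1$ points. So (T2) with $t=0.05$ gives (4) for some $m_1=O(s\ln(ed/s))$.

For large $C$, the support part has at most $M/2$ rows and $H\ge23$. The value part has $(H+2)m_1\le M/2$ rows. Any remaining rows are ignored.

Fix $g\in\mathcal G$ and $i\in I$. One worker's thresholds have spacing $4G/H$, and those of all workers together have spacing $4G/(KH)$. Thus

$$|\hat z_{k,i}-\langle\psi_i,g\rangle|\le\frac{4G}H,\qquad\Big|\frac1K\sum_k\hat z_{k,i}-\langle\psi_i,g\rangle\Big|\le\frac{4G}{KH}.$$

By (4), $|I|\ge3m_1/4$. For each unit vector $u$ supported on $S$, at least $m_1/2$ indices $i\in I$ then satisfy $|\langle\psi_i,u\rangle|>1/4$. The least-squares matrix therefore has least singular value at least $\sqrt{m_1/32}$. This matrix depends on $g$ but not on $k$, so solving commutes with averaging over $k$. We obtain

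$$\|\tilde g_k(g)-g\|\le\frac{23G}H\le G,\qquad\Big\|\frac1K\sum_k\tilde g_k(g)-g\Big\|\le\kappa:=\frac{23G}{KH}. \tag{16}$$

The workers' samples have a common law, so (16) bounds the bias of the update direction by $\kappa$. They are independent, so its variance is at most $4G^2/K$. Let $v_t$ be its conditional mean. Assumption 2 and $\gamma\le1/L$ give

$$\begin{aligned}\mathbb E[f(w_{t+1})\mid w_t]-f(w_t)&\le-\gamma\langle\nabla f(w_t),v_t\rangle+\frac\gamma2\|v_t\|^2+\frac{2L\gamma^2G^2}K\\&\le-\frac\gamma2\|\nabla f(w_t)\|^2+\frac\gamma2\kappa^2+\frac{2L\gamma^2G^2}K.\end{aligned}$$

This is the usual descent inequality for biased gradients [2]. Summing it gives

$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{2\Delta}{\gamma T}+\frac{4L\gamma G^2}K+\kappa^2.$$

Substituting $\gamma$ and $H$ proves the theorem. ■

By (6), the floor of Scheme B is optimal among all designs up to a factor $O(\ln(ed/s))$. For a concrete comparison, take the constant-fraction sparsity that motivates [15], say $s=\lceil d/2\rceil$. Let $M$ be a large constant multiple of $d$, and let $K=d$. Independent Gaussian matrices with the best thresholds then have floor $\tilde\Theta(G/\sqrt d)$. The shared matrix has floor $\Theta(G/d)$ at the same communication cost.

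## 5 Conclusion

We have studied distributed SGD with fixed one-bit encoders and i.i.d. bounded sparse gradients. For $M\ge s\ge C\ln^2(3KM)$, independent Gaussian matrices with well-chosen thresholds have error floor $\tilde\Theta(Gs/(M\sqrt K))$. No change of recovery algorithm, step size or number of rounds goes below it. When $M\ge C\min\{d,s^2\ln2d\}$, coordinating the encoders gains a further factor of $\sqrt K$ up to logarithms, and no design gains more.

Several questions remain open. We have not optimized the logarithmic factors, and Theorem 1 improves on (6) only when $K\ge C\ell^8$. We do not know whether the Gaussian floor can be reached in polynomial time when $s\ll d$. We also do not know whether coordination gives the full gain when $M$ is close to $s\ln(ed/s)$ and $s\ll d$.
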